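# How Long to Hold a Sample: The Work Complexity of Retrospective Approximation on Ill-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth stochastic optimization in $\mathbb R^d$ when gradient noise is controlled only at the solution and each sample path, possibly nonconvex, satisfies a one-point growth condition. Let $M$ be the sample size at which sample-average approximation guarantees the target accuracy, let $\kappa$ be the condition number, and let $D=d\log\kappa$. Suppose $d\ge2$, the target error is a small fraction of the initial distance, and $\kappa$ exceeds a fixed polynomial in $d$ and the inverse of that fraction. We prove that the minimax expected number of gradient evaluations, among methods that evaluate each sample at most $K$ times, is

$$\Theta\big(M+D+MD/K\big).$$

Methods with bounded reuse therefore pay the product of the sampling cost and the optimization cost, while Retrospective Approximation (RA) can pay their sum. The upper bound comes from a new inner solver whose iterations, totalled over all sample-path problems, are of the order of one deterministic solve. The lower bound holds even for strongly convex sample paths, and shows that RA with geometrically increasing sample sizes also pays the product. Only oracle calls are counted.

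## 1. Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^d}\ f(x):=\mathbb E[F(x,Y)]. \tag{Q}$$

A method learns about iid copies $Y_1,Y_2,\dots$ of $Y$ through an oracle that, given $i$ and $x$, returns $F(x,Y_i)$ and $\nabla F(x,Y_i)$. Its *work* is the number of oracle calls. It has *reuse limit* $K$ if it calls no index more than $K$ times. Stochastic gradient descent (SGD) has $K=1$. Streaming methods built on same-sample gradient differences, such as online BFGS [18], have $K=2$. Retrospective Approximation (RA) [1] has no preset limit: it holds a batch fixed while a deterministic solver runs, and then passes the solver's state to the next batch.

The case made for RA in [1] is that it separates optimization from sampling. That paper leaves open whether holding a sample ever reduces total work, and in its neural network experiment RA uses more gradient evaluations than SGD. We ask whether the two costs can be made to add, and for how long samples must be held to achieve this.

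Let $\sigma^2$ bound the gradient variance at the solution $x^*$, let $\Lambda$ be the growth rate of the sample paths, let $L$ bound their mean smoothness constant, and let $\|X_0-x^*\|\le R$ (see Section 3.1). For a target distance $\epsilon\le R$ from $x^*$, put

$$M:=\frac{\sigma^2}{\Lambda^2\epsilon^2},\qquad \kappa:=\frac L\Lambda,\qquad D:=d\log\frac{2d\kappa R}{\epsilon}.$$

We assume $M\ge1$, enlarging $\sigma$ if necessary. The exact solution of a sample-path problem with $\lceil M\rceil$ samples has root mean squared error at most $\epsilon$, and $D$ is the cost of a deterministic cutting-plane solve. When $d\ge2$, $R\ge30\epsilon$ and $\kappa\ge\max\{\kappa_0,d^8,R/\epsilon\}$ for an absolute constant $\kappa_0$, we have $D\asymp d\log\kappa$. In this regime we show that the least worst-case expected work under reuse limit $K$ is

$$\mathcal W_K\asymp M+D+\frac{MD}{K},\qquad K\in\{1,2,\dots,\infty\}, \tag{1}$$

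with absolute implied constants.

The costs thus add exactly when $K\gtrsim\min\{M,D\}$. At $M=D$, every method with bounded reuse needs quadratically more work than RA. Long inner loops are not sufficient, however. Their lengths must respond to the sample, and batch sizes must not grow at a fixed geometric rate.

Earlier guarantees that need the variance only at $x^*$ typically depend polynomially on $\kappa$. With uniformly smooth samples, work $\tilde O(M+\kappa)$ is attained by SGD for convex samples [13] and by same-sample extragradient [6, 12]. For strongly convex samples, accelerated variance reduction [2] on the sample-path problem gives $\tilde O(M+\sqrt{M\kappa})$. The stochastic proximal point method needs only $\tilde O(M)$ steps [17], but each step is a full deterministic solve.

Among methods with logarithmic dependence on conditioning, the closest work is [11], which treats convex objectives with variance bounded everywhere. It obtains the product of the two costs in general and their sum for isotropic noise. We do not address its open problem, which concerns $K=1$ under that stronger variance assumption. Gains from sample reuse in other models appear in [3, 7, 15]. To our knowledge, neither the additive bound under our assumptions nor the trade-off (1) was known.

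Our solver draws on the center-of-gravity method of Levin and Newman (see [14]), the extragradient probe [9], exponential weights with a Gaussian prior [8], and soft cuts on log-concave densities [16]. The main difficulty is that inner iterates depend on the sample being held, which biases them. A rescaling step bounds this bias by the progress the solver has made. The lower bound places a smoothed form of the nested construction of [14] inside a rare sample. Its analysis adapts the bit-guessing and random perturbation ideas of [5].

## 2. Retrospective Approximation with a Carried Density

Let $\mathcal B$ be the closed ball of radius $R$ about $X_0$. Write $\mathcal P_\beta$ for the set of densities on $\mathcal B$ proportional to $e^{-U}$, with $U$ continuous and $\beta$-strongly convex. The state passed between outer iterations is such a density. Its mean is the warm start, and its covariance acts as a quasi-Newton matrix.

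Let $q$ have mean $x$ and covariance $\Sigma$, and write $|v|:=(v^\top\Sigma v)^{1/2}$. Given vector fields $G$ and $G'$, set

$$g=G(x),\qquad x'=x-\frac{\Sigma g}{8|g|},\qquad g'=G'(x'),\qquad \theta=\frac{|g|}{2(|g|+|g'-g|)}.$$

The *cut* at $q$ is the convex function

$$\ell(u):=\langle g,u-x\rangle+\theta\,\big[\langle g',u-x'\rangle-\langle g,u-x\rangle\big]_+ . \tag{2}$$

If $g=0$, take $\ell=0$ and $1/|g|=\infty$.

Fix $c=2^{-12}$, $\gamma=c/64$, $a=\gamma/128$ and a sufficiently large absolute constant $C_1$. Define

$$J=\max\{1,\lfloor K/2\rfloor\},\qquad m=\Big\lceil\frac{256M}{\min\{D,J\}}\Big\rceil,\qquad s=\frac{\sigma}{\sqrt m},\qquad \bar\beta=\frac{C_1D}{\epsilon^2}.$$

**Algorithm 1: Outer iterations.** Start from $\beta_0=R^{-2}$ and $p_0(u)\propto e^{-\beta_0\|u-X_0\|^2/2}$ on $\mathcal B$. For $k=1,2,\dots$:

1. *Sample.* Let $G_k$ be the average of $\nabla F(\cdot,Y_i)$ over $m$ fresh samples. If $K\ge2$, let $G_k'=G_k$. If $K=1$, form $G_k'$ from $m$ further fresh samples.
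2. *Solve.* Obtain $(\varphi_k,\tau_k)$ from Algorithm 2 with inputs $p_{k-1},G_k,G_k'$ and
$$\eta_k=\min\Big\{\frac{\beta_{k-1}}{4\Lambda},\ \frac{a\sqrt{\beta_{k-1}}}{s},\ \frac{aJ\Lambda}{s^2}\Big\}.$$
3. *Update.* With $\bar X_{k-1}$ the mean of $p_{k-1}$, set $\beta_k=\beta_{k-1}+\Lambda\tau_k/4$ and
$$p_k(u)\propto p_{k-1}(u)\exp\Big(-\varphi_k(u)-\frac{\Lambda\tau_k}{8}\|u-\bar X_{k-1}\|^2\Big).$$
4. *Stop.* If $\beta_k\ge\bar\beta$, return the mode $\hat X$ of $p_k$.

**Algorithm 2: Inner solver.** The inputs are $p,G,G'$ and a weight budget $\eta$. Define $\Phi(\varphi):=-\log\mathbb E_p[e^{-\varphi}]$. Start from $\varphi=0$ and $\tau=0$. Repeat the following at most $J$ times, then return $(\varphi,\tau)$.

1. *Cut.* Form the cut $\ell$ at $q\propto pe^{-\varphi}$. With $w=\min\{\eta-\tau,\ c/|g|\}$, replace $(\varphi,\tau)$ by $(\varphi+w\ell,\ \tau+w)$.
2. *Test.* If $\tau=\eta$, leave the loop.
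3. *Rescale.* Let $\alpha$ be the largest maximizer of $\Phi(\alpha\varphi)$ over $[0,1]$. Replace $(\varphi,\tau)$ by $(\alpha\varphi,\alpha\tau)$.

The inner solver is deterministic. Each $\varphi_k$ is convex, so $p_k\in\mathcal P_{\beta_k}$. An inner iteration costs at most two rounds of $m$ parallel calls, and no sample is called more than $K$ times.

## 3. Main Results

### 3.1. Assumptions

**Assumption 1 (Smoothness).** *The map $\nabla F(\cdot,Y)$ is $L(Y)$-Lipschitz, with $\mathbb E[L(Y)]\le L$.*

**Assumption 2 (Variance at the Solution).** *There is a point $x^*\in\mathcal B$ with $\mathbb E[\nabla F(x^*,Y)]=0$ and $\mathbb E\|\nabla F(x^*,Y)\|^2\le\sigma^2$.*

Write $A(x,Y):=\langle\nabla F(x,Y)-\nabla F(x^*,Y),\,x-x^*\rangle$.

**Assumption 3 (Sample-Path Growth).** *Almost surely, $A(x,Y)\ge\Lambda\|x-x^*\|^2$ for all $x$, where $\Lambda>0$.*

These parallel Assumptions 1–3 of [1]. Our growth condition is stronger than the one there, which bounds the norm of the gradient difference and allows a random rate. It holds for ridge-regularized convex losses, and it does not require $F(\cdot,Y)$ or $f$ to be convex. When reuse is unlimited, a weaker condition is enough.

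**Assumption 3′ (Pointwise Growth).** *Almost surely, $A(x,Y)\ge0$ for all $x$. Moreover, for each $x\in\mathcal B$,*
$$\mathbb E\min\{A(x,Y),\,2\Lambda\|x-x^*\|^2\}\ge\Lambda\|x-x^*\|^2 .$$

Either condition gives $\kappa\ge1$.

### 3.2. Main Theorems

The first theorem bounds the inner iterations over all sample-path problems together. Throughout, $C$ and $c_0$ denote positive absolute constants.

**Theorem 1 (Work of RA).** *Suppose Assumptions 1, 2 and 3 hold, and let $K\in\{1,2,\dots,\infty\}$. Algorithm 1 returns $\hat X$ with $\mathbb E\|\hat X-x^*\|^2\le\epsilon^2$. Its expected total number of inner iterations is at most $CD$, and its expected work is at most*
$$C\,(M+D+MD/K).$$

In particular $\mathbb E\|\nabla f(\hat X)\|\le L\sigma/(\Lambda\sqrt M)$, the accuracy that the proof of Theorem 3 in [1] gives for sample size $M$. Our proof never uses that $\nabla F$ is a gradient, so Theorem 1 also holds for stochastic root finding.

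Call a method *accurate* if $\mathbb E\|\hat X-x^*\|\le\epsilon$ on every problem satisfying Assumptions 1, 2 and 3 with the given parameters. The method may be randomized and may use unlimited computation.

**Theorem 2 (Lower Bounds).** *Let $d\ge2$, $R\ge30\epsilon$ and $\kappa\ge\max\{\kappa_0,d^8\}$, where $\kappa_0$ is an absolute constant. Put $D_0=d\log\kappa$. For each accurate method there is a problem satisfying Assumptions 1, 2 and 3, with $\Lambda$-strongly convex sample paths, on which its expected work is at least:*

*(a) $c_0(M+D_0+MD_0/K)$, if it has reuse limit $K$;*

*(b) $c_0MD_0$, if it fixes the number of calls to each sample before first calling that sample;*

*(c) $c_0(1-1/c_1)MD_0$, if it is an RA method that always evaluates its whole current batch and whose batch sizes satisfy $M_k\ge c_1M_{k-1}$ with $c_1>1$.*

Part (c) covers the schedules of Theorem 3 in [1], with any tolerances, any warm starts and any solver that works through batch averages. If also $\kappa\ge R/\epsilon$, then $D_0\le D\le4D_0$, so Theorem 1 and part (a) prove (1).

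The last theorem removes the need for individual sample paths to grow. Its only cost is a logarithm in the deterministic term.

**Theorem 3 (Additive Work under Pointwise Growth).** *Suppose Assumptions 1, 2 and 3′ hold. Run Algorithm 1 with $K=\infty$ and two changes:*

- *Increase $m$, if necessary, to $\lceil8\log(\bar\beta R^2/a)\rceil$.*
- *In Step 3, replace $\tau_k$ by $0$ whenever the solver took more than one inner iteration.*

*Then $\mathbb E\|\hat X-x^*\|^2\le\epsilon^2$, and the expected work is at most $C\big(M+D\log(2+DR/\epsilon)\big)$.*

## 4. Discussion

### 4.1. Poorly-Conditioned Least Squares

Take $F(x,Y)=\frac12(\langle v,x\rangle-b)^2$ with $Y=(v,b)$, $v\sim N(0,H)$ and $H\succ0$. Then $A(x,Y)=\langle v,x-x^*\rangle^2$. Since $\mathbb P(\chi_1^2\ge0.4)\ge1/2$, Assumption 3′ holds with $\Lambda=\lambda_{\min}(H)/5$, although each sample Hessian has rank one. Under Assumption 2, Theorem 3 gives work $O(M)+\tilde O(d)$.

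### 4.2. Limitations

Algorithm 2 uses exact integrals of explicit log-concave densities. These need no oracle calls, but we do not analyze the arithmetic cost of approximating them. The method must be given $\sigma,\Lambda,R$ and $L$, and its constants are not optimized. The theorems identify what the RA framework can achieve. They do not show that L-BFGS achieves it.

## 5. Supplementary Materials

### 5.1. Proof of Theorem 1

We use two published facts.

- A density in $\mathcal P_\beta$ has covariance at most $I/\beta$, and its marginals are log-concave [4].
- A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|Z|>t)\le e^{1-t}$ [10, Section 5].

Integrating the second fact gives, for every real $z$,

$$\mathbb E|Z+z|\ge\tfrac14,\qquad \mathbb E\big[Z^2e^{|Z|/2}\big]\le16e<44. \tag{3}$$

**Lemma 4 (Movement of the Mean).** *If $p\in\mathcal P_\beta$ and $q$ is a density on $\mathcal B$, their means satisfy $\|x_q-x_p\|^2\le2\,\mathrm{KL}(q\|p)/\beta$.*

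**Proof** The Hessian of $v\mapsto\log\mathbb E_pe^{\langle v,u-x_p\rangle}$ is the covariance of a density in $\mathcal P_\beta$. Hence this function is at most $\|v\|^2/(2\beta)$. The Gibbs variational inequality gives $\langle v,x_q-x_p\rangle\le\mathrm{KL}(q\|p)+\|v\|^2/(2\beta)$. Take $v=\beta(x_q-x_p)$. ■

The next lemma shows that a cut removes mass whatever the probe returns.

**Lemma 5 (Gain of a Cut).** *Let $q\in\mathcal P_\beta$, and let $\ell$ be given by (2) with an arbitrary vector $g'$. If $w\ge0$ and $w|g|\le c$, then $-\log\mathbb E_qe^{-w\ell}\ge w|g|/64$.*

**Proof** Assume $g\neq0$. Let $h$ be the affine function in brackets in (2), and put $b=|g'-g|$. Under $q$, $h$ has standard deviation $b$. Its mean $\langle g',x-x'\rangle$ lies within $b/8$ of $|g|/8$. By (3), $\mathbb E|h|\ge b/4$, so

$$\mathbb Eh_+=\tfrac12(\mathbb Eh+\mathbb E|h|)\ge\frac{|g|+b}{16},\qquad \mathbb Eh^2\le2(|g|+b)^2 .$$

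Write $w\ell=\omega Z+V$, where $\omega=w|g|$, $Z=\langle g,u-x\rangle/|g|$ and $V=w\theta h_+\ge0$. Then $\mathbb EV\ge\omega/32$ and $\mathbb EV^2\le\omega^2/2$.

Apply $e^{-z}\le1-z+\frac12z^2e^{\max\{-z,0\}}$ at $z=w\ell$. If $z\ge0$, then $z^2/2\le\omega^2Z^2+V^2$. If $z<0$, then $|z|\le\omega|Z|$. In both cases

$$e^{-w\ell}\le1-w\ell+\omega^2Z^2e^{|Z|/2}+V^2 .$$

By (3), $\mathbb E_qe^{-w\ell}\le1-\omega/32+45\omega^2\le1-\omega/64$. ■

**Lemma 6 (One Run of the Solver).** *Let $p\in\mathcal P_\beta$ and $0<\eta\le\beta/(4\Lambda)$. Let $G,G'$ be continuous, with $G'=G$ unless $J=1$. Put $\xi=G(x^*)$ and $\xi'=G'(x^*)$. Suppose that $\langle G(x)-\xi,x-x^*\rangle$ and $\langle G'(x)-\xi',x-x^*\rangle$ are nonnegative for all $x$.*

*Then Algorithm 2 stops. Let $x_1,x_2,\dots$ be the means at which it cuts, $(\varphi,\tau)$ its output, $\Phi=\Phi(\varphi)$ and $r=\|x_1-x^*\|$.*

*(i) We have $\Phi\ge0$, and there are at most $1+\Phi/\gamma$ inner iterations. If $\tau<\eta$, then $\Phi\ge\gamma J$.*

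*(ii) If $\lambda\in[0,\Lambda]$ satisfies $A_j:=\langle G(x_j)-\xi,x_j-x^*\rangle\ge\lambda\|x_j-x^*\|^2$ for all $j$, then*

$$\varphi(x^*)-\Phi\le\tau\Big(\langle\xi,x^*-x_1\rangle+\frac r2\|\xi'-\xi\|-\frac{\lambda r^2}{4}\Big)+\frac{\eta^2\|\xi\|^2}{\beta}+\frac{\eta\|\xi'\|}{16\sqrt\beta}-\frac\Phi4 .$$

**Proof** (i) A cut changes $\Phi(\varphi)$ by $-\log\mathbb E_qe^{-w\ell}$. By Lemma 5 this is nonnegative, and it is at least $\gamma$ unless the cut exhausts the budget. Rescaling does not decrease $\Phi(\varphi)$. At all times $\varphi=\sum_jw_j\ell_j$ with $w_j\ge0$ and $\sum_jw_j=\tau\le\eta$. The cuts are uniformly bounded on $\mathcal B$, so $\Phi(\varphi)$ is bounded and the solver stops. This proves (i).

(ii) Just before a rescaling, $\Phi(\varphi)>0=\Phi(0)$. Thus $\alpha>0$, and the derivative of $\alpha\mapsto\Phi(\alpha\varphi)$ is nonnegative at the maximizer. For the rescaled $\varphi$ and $q\propto pe^{-\varphi}$, this says that $\mathbb E_q\varphi\ge0$. Therefore

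$$\mathrm{KL}(q\|p)=\Phi(\varphi)-\mathbb E_q\varphi\le\Phi(\varphi).$$

Since $\Phi(\varphi)$ never decreases, Lemma 4 bounds every iterate in terms of the final value:

$$\|x_j-x_1\|^2\le2\Phi/\beta. \tag{4}$$

Next, $\|x_j-x_j'\|\le\|\Sigma_j\|^{1/2}/8\le1/(8\sqrt\beta)$. Also

$$\langle g_j,x^*-x_j\rangle=\langle\xi,x^*-x_j\rangle-A_j,\qquad \langle g_j',x^*-x_j'\rangle\le\langle\xi',x^*-x_j'\rangle .$$

Recall that $\xi'=\xi$ unless $x_1$ is the only iterate. The bracket in (2) at $u=x^*$ is therefore at most $A_j+r\|\xi'-\xi\|+\|\xi'\|/(8\sqrt\beta)$, which is nonnegative. As $\theta\le1/2$,

$$\ell_j(x^*)\le\langle\xi,x^*-x_j\rangle-\frac{A_j}2+\frac r2\|\xi'-\xi\|+\frac{\|\xi'\|}{16\sqrt\beta}.$$

This also holds when $g_j=0$.

By (4), $A_j\ge\lambda(r^2/2-2\Phi/\beta)$ and $\langle\xi,x_1-x_j\rangle\le\|\xi\|\sqrt{2\Phi/\beta}$. Sum with the weights $w_j$, and use

$$\eta\|\xi\|\sqrt{2\Phi/\beta}\le\frac{\eta^2\|\xi\|^2}{\beta}+\frac\Phi2,\qquad \frac{\lambda\eta\Phi}{\beta}\le\frac\Phi4 .$$

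This gives (ii). ■

**Proof of Theorem 1** Let $T$ be the number of outer iterations, $\Phi_k$ the final value of $\Phi$ in iteration $k$, and $\mathbb E_k$ expectation given the first $k-1$ iterations. Call iteration $k$ *complete* if $\tau_k=\eta_k$. We track

$$\Psi_k:=-\log\big(\mathrm{vol}(\mathcal B)\,p_k(x^*)\big),\qquad \Psi_0\le\tfrac12 .$$

*Step 1: drift.* Fix $k\le T$, suppress the index, and write $\beta=\beta_{k-1}$. The normalizing constant in the update of $p_k$ is at most $e^{-\Phi}$. Lemma 6 with $\lambda=\Lambda$ gives

$$\Psi_k-\Psi_{k-1}\le\tau Z+\frac{\eta^2\|\xi\|^2}{\beta}+\frac{\eta\|\xi'\|}{16\sqrt\beta}-\frac\Phi4, \tag{5}$$

where

$$Z:=\langle\xi,x^*-x_1\rangle+\frac r2\|\xi'-\xi\|-\frac{\Lambda r^2}8 .$$

The quantities $x_1,r,\eta,\beta$ are determined by the past. The vectors $\xi,\xi'$ have conditional mean zero and second moment at most $s^2$. Hence the two middle terms of (5) have total conditional mean at most $a^2+a/16\le a$.

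The weight $\tau$ depends on the sample, so $\tau Z$ needs more care. We use the inequality $yr-\Lambda r^2/8\le2y^2/\Lambda$. If $K=1$, it gives

$$\mathbb E_k[\tau Z]\le\frac{2\eta}\Lambda\,\mathbb E_k\Big(\|\xi\|+\tfrac12\|\xi'-\xi\|\Big)^2\le\frac{6\eta s^2}{\Lambda}\le6a .$$

If $K\ge2$, then $\xi'=\xi$. Let $\pi$ be the conditional probability that $\tau<\eta$. When $\pi>1/2$, the same inequality gives $\mathbb E_k[\tau Z]\le2\eta s^2/\Lambda\le4\pi\eta s^2/\Lambda$. When $\pi\le1/2$, write $\tau Z=\eta Z-(\eta-\tau)Z$ and apply Cauchy–Schwarz:

$$\mathbb E_k[\tau Z]\le\eta\Big(-\frac{\Lambda r^2}8+sr\sqrt\pi+\frac{\pi\Lambda r^2}8\Big)\le\eta\Big(sr\sqrt\pi-\frac{\Lambda r^2}{16}\Big)\le\frac{4\pi\eta s^2}{\Lambda}.$$

If $J=\infty$, then $\pi=0$. Otherwise Lemma 6(i) gives $4\pi\eta s^2/\Lambda\le4aJ\pi\le\mathbb E_k[\Phi]/32$. Thus, for every $K$,

$$\mathbb E_k[\Psi_k-\Psi_{k-1}]\le7a-\tfrac18\mathbb E_k[\Phi_k]. \tag{6}$$

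*Step 2: from density to distance.* Write $p_k\propto e^{-U_k}$. Let $X_k$ be its mode and $O_k=\max_{\mathcal B}U_k-\min_{\mathcal B}U_k$. For $t\in(0,1]$, convexity gives $U_k\le U_k(X_k)+tO_k$ on $X_k+t(\mathcal B-X_k)$. Integrating $p_k$ over this set shows that $\mathrm{vol}(\mathcal B)\,p_k(X_k)\le t^{-d}e^{tO_k}$. By strong convexity,

$$\Psi_k\ge\frac{\beta_k}2\|X_k-x^*\|^2-d\log\frac1t-tO_k. \tag{7}$$

All queries lie within $3R$ of $x^*$. Let $H_k$ be the largest norm of $G_k$ or $G_k'$ in that region, so that $\mathbb E_kH_k\le2(s+3RL)$. Each cut is $H_k$-Lipschitz, because its slopes are convex combinations of $g$ and $g'$.

For $k\le T$ we have $\eta_ks\le\sqrt{\bar\beta}$ and $\eta_k\le\bar\beta/(4\Lambda)$. Since $\bar\beta R^2\ge1$,

$$\mathbb E_k[O_k-O_{k-1}]\le\eta_k\big(2R\,\mathbb E_kH_k+\Lambda R^2/2\big)\le8\kappa\bar\beta R^2 .$$

These bounds also show that $O_k$, $\Psi_k$ and $\Phi_k$ are integrable. Choose $t=a/(8\kappa\bar\beta R^2)$, and note that $O_0=1/2$. Summing (6) up to $T_n=\min\{T,n\}$ and using (7) yields

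$$\mathbb E\Big[\frac{\beta_{T_n}}2\|X_{T_n}-x^*\|^2+\frac18\sum_{k\le T_n}\Phi_k\Big]\le1+d\log\frac1t+8a\,\mathbb E[T_n]. \tag{8}$$

*Step 3: counting iterations.* A complete iteration does one of three things, according to which term attains the minimum defining $\eta_k$. It multiplies $\beta$ by $17/16$, or increases $\sqrt\beta$ by at least $a\Lambda/(12s)$, or increases $\beta$ by $aJ\Lambda^2/(4s^2)$. The number of complete iterations is therefore at most

$$T_c:=3+17\log(\bar\beta R^2)+\frac{12s\sqrt{\bar\beta}}{a\Lambda}+\frac{4s^2\bar\beta}{aJ\Lambda^2}.$$

Every other iteration has $\Phi_k\ge\gamma$, so $T_n\le T_c+\sum_{k\le T_n}\Phi_k/\gamma$. Substitute this in (8), using $8a/\gamma=1/16$. The result bounds $\mathbb E[T_n]$ uniformly in $n$, so $T<\infty$ almost surely. Fatou's lemma then gives

$$\frac{\bar\beta}2\,\mathbb E\|\hat X-x^*\|^2+\frac1{16}\,\mathbb E\sum_{k\le T}\Phi_k\le1+d\log\frac1t+8aT_c. \tag{9}$$

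*Step 4: conclusion.* The choice of $m$ gives $s^2\le\Lambda^2\epsilon^2\min\{D,J\}/256$. Also

$$\log(\bar\beta R^2)\le d\log(1/t)\le d\log(8C_1/a)+4D .$$

The right side of (9) is thus at most

$$\big(C'(1+\log C_1)+6\sqrt{C_1}+C_1/8\big)D,$$

where $C'$ is an absolute constant independent of $C_1$. For $C_1$ large enough, this is at most $C_1D/2=\bar\beta\epsilon^2/2$.

Hence $\mathbb E\|\hat X-x^*\|^2\le\epsilon^2$, $\mathbb E\sum_k\Phi_k=O(D)$ and $T_c=O(D)$. By Lemma 6(i) there are at most $T+\sum_k\Phi_k/\gamma$ inner iterations, which is $O(D)$ in expectation. Each costs at most $2m=O(1+M/D+M/K)$ calls. ■

### 5.2. Proof of Theorem 2

After translating and rescaling, take $X_0=0$, $\Lambda=1$ and $\epsilon=1/20$. Then $\sigma^2=M/400$, $L=\kappa$ and $R\ge3/2$. Put

$$n=\Big\lfloor\frac{\log_2\kappa}{26}\Big\rfloor,\quad N=(d-1)n,\quad \nu=\frac{32^{-n}}8,\quad \delta=\frac{\nu}{10N^2},\quad \rho=\min\Big\{1,\frac{900}M\Big\}.$$

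Choose $\kappa_0$ so that $n\ge24$. Then $N\ge24$ and $N\asymp D_0$.

*Construction.* Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ and $t_i=4\sqrt d\,y_i$. For $1\le i<d$ and $1\le j\le n$, draw uniform signs $b_{ij}$ and offsets $o_{ij}$ uniform on $[0,\nu]$. Draw one more uniform sign $\zeta$. All draws are independent.

Set $e_{i0}=0$ and $e_{ij}=e_{i,j-1}+3b_{ij}4^{-j}$. The *pieces* are the affine functions

$$\psi_{ij}(x)=8^{-j}\big(4^{-j}-b_{ij}(t_i-e_{i,j-1})\big)+o_{ij},\qquad \psi_0(x)=-\nu\zeta z,\qquad \psi_\pm(x)=\pm z-2 .$$

Define also the *envelopes*

$$\bar\psi_{ij}(x)=8^{-j}\big(4^{-j}+|t_i-e_{i,j-1}|\big)+o_{ij}.$$

Without its offset, an envelope is at least $8\nu$, and it falls by at least half when $j$ increases by one. Therefore

$$\psi_{ij'}\le\bar\psi_{ij'}\le\bar\psi_{ij}\quad(j'\ge j),\qquad \bar\psi_{ij}\ge8\nu. \tag{10}$$

With $\mu$ ranging over probability vectors on the pieces, let

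$$S(x)=\max_\mu\Big\{\sum_\alpha\mu_\alpha\psi_\alpha(x)-\frac\delta2\|\mu\|^2\Big\}.$$

The function $S$ is convex and lies between $\max_\alpha\psi_\alpha-\delta/2$ and $\max_\alpha\psi_\alpha$. The maximizer $\mu$ is the Euclidean projection of $(\psi_\alpha(x)/\delta)_\alpha$ onto the simplex. Hence $\nabla S=\sum_\alpha\mu_\alpha\nabla\psi_\alpha$ is Lipschitz with constant at most $\sum_\alpha\|\nabla\psi_\alpha\|^2/\delta\le2d^2/\delta$.

Call a piece *active* at $x$ if its value exceeds $\max_\alpha\psi_\alpha(x)-\delta$. The maximizer is supported on active pieces. Deleting inactive pieces therefore changes neither $S(x)$ nor $\nabla S(x)$.

Finally, let $Y\sim\mathrm{Bernoulli}(\rho)$ and

$$F(x,Y)=\tfrac12\|x\|^2+\frac{Y}{\rho\nu}S(x),\qquad f(x)=\tfrac12\|x\|^2+\frac{S(x)}\nu .$$

*Checking the assumptions.* Every sample path is $1$-strongly convex, and

$$\mathbb E[L(Y)]\le1+\frac{2d^2}{\nu\delta}\le d^42^{13n}\le\kappa .$$

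Let $y^\circ$ be given by $t_i=e_{in}$. Then $\|y^\circ\|\le1/4$. Since $b_{ij}(e_{in}-e_{i,j-1})\ge2\cdot4^{-j}$, every piece is at most $-\nu$ at $(y^\circ,\zeta)$. Thus $\min f\le1/32-1/2$.

On the other hand, $S\ge\psi_0-\delta/2$ gives

$$f(x)\ge\tfrac12\|x-(0,\zeta)\|^2-\tfrac12-\frac{\delta}{2\nu}.$$

It follows that $\|x^*-(0,\zeta)\|\le1/2$, and so $\|x^*\|\le3/2\le R$. Moreover $\nabla F(x^*,Y)=(1-Y/\rho)x^*$ has second moment at most $\frac94(1-\rho)/\rho\le\sigma^2$.

**Lemma 7 (The Sign Is Hidden).** *A randomized procedure that makes at most $N/4$ queries to $(S,\nabla S)$ guesses $\zeta$ with probability at most $0.6$.*

**Proof** Fix the procedure's internal randomness.

We first show that, with probability at least $19/20$, each query makes at most one piece $\psi_{ij}$ active for the first time. Fix $(i,j)$ and condition on everything except $o_{ij}$. Run the procedure with $\psi_{ij}$ deleted. Its queries do not depend on $o_{ij}$. So, with probability at least $1-(N/4)(2\delta/\nu)$, the value of $\psi_{ij}$ differs by at least $\delta$ from the maximum of the other pieces at all of these queries.

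The true run makes the same queries up to and including the first one at which $\psi_{ij}$ is active. On the event just described, $\psi_{ij}$ is the only active piece there. A union bound over the $N$ pairs proves the claim.

Next, condition on the offsets and on $\zeta$, and expose the signs $b_{ij}$ only as needed, in increasing order of $j$ for each $i$. The *known* pieces are $\psi_0$, $\psi_\pm$ and those whose signs are exposed. Each coordinate $i$ with an unexposed sign has a current envelope $\bar\psi_{ij}$, where $j$ is its first unexposed level. This envelope is determined by the exposed signs. By (10), it dominates the unknown pieces of coordinate $i$.

At a query $x$, repeat the following step. If the largest current envelope exceeds the largest known piece minus $\delta$, expose the sign belonging to that envelope. When no further step applies, all unknown pieces are inactive, so the known pieces determine the answer. In particular, the unexposed signs remain independent and uniform.

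Call an exposure a *hit* if $\psi_{ij}(x)=\bar\psi_{ij}(x)$. Given the past, a hit has probability at least $1/2$. A hit piece dominates all unknown pieces and exceeds the largest known piece minus $\delta$, so it is active. It was inactive at all earlier queries, because it was still unknown. On the event of the first claim there are therefore at most $N/4$ hits.

Now suppose $\psi_0$ is active at some query. Comparison with $\psi_\pm$ gives $|z|\le3$, so every piece is at most $3\nu+\delta<8\nu$ there. By (10), all $N$ signs are then exposed. By Hoeffding's inequality, the probability of $N$ exposures with at most $N/4$ hits is at most $e^{-N/8}\le1/20$. Hence $\psi_0$ is ever active with probability at most $1/10$.

If $\psi_0$ is never active, the run coincides with the run in which $\psi_0$ is deleted. That run is independent of $\zeta$ and guesses it with probability $1/2$. ■

**Proof of Theorem 2** Probabilities now include the random instance, so it suffices to bound the average expected work. For an accurate method, Markov's inequality shows that the last coordinate of $\hat X$ has sign $\zeta$ with probability at least $0.9$.

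Call sample $i$ *rare* if $Y_i=1$. Let $Q$ be the number of distinct points at which rare samples are called. Treating the $Y_i$ as internal randomness, we can simulate the method with $Q$ queries to $(S,\nabla S)$. Truncating the simulation and applying Lemma 7 gives

$$\mathbb P(Q>N/4)\ge0.3,\qquad\text{and hence}\qquad \mathbb E[Q]\ge0.075N. \tag{11}$$

Let $W$ be the work, and recall that $1/\rho\ge M/900$.

(a) Let $V$ be the number of rare samples called. Each newly called sample is rare with probability $\rho$, independently of the past, so $\mathbb E[V]\le\rho\,\mathbb E[W]$. Also $Q\le W$, $V\ge\mathbf 1\{Q>0\}$ and, for finite $K$, $Q\le KV$. By (11),

$$\mathbb E[W]\ge\max\Big\{0.075N,\ \frac{0.3}\rho,\ \frac{0.075N}{K\rho}\Big\}.$$

(b) The number $K_i$ of calls to sample $i$ is independent of $Y_i$. Thus $\mathbb E[Q]\le\mathbb E\sum_iK_iY_i=\rho\,\mathbb E[W]$, and (11) applies.

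(c) Let $m_0=(1-1/c_1)/(10\rho)$. The batches of size at most $m_0$ come first, and together they contain at most $1/(10\rho)$ samples. With probability at least $0.9$ none of these samples is rare, and then $W\ge m_0Q$. By (11), $\mathbb E[W]\ge0.2\,m_0N/4$. ■

### 5.3. Proof of Theorem 3

We follow the proof of Theorem 1 with the same notation. Since $J=\infty$, the solver always spends its whole budget $\eta$. Let $E$ be the event

$$\langle G(x_1)-\xi,\,x_1-x^*\rangle\ge\Lambda r^2/2 .$$

The point $x_1$ is determined by the past. Hoeffding's inequality for the variables $\min\{A(x_1,Y_i),2\Lambda r^2\}$ therefore shows that $E$ fails with conditional probability at most $e^{-m/8}\le a/(\bar\beta R^2)$.

If $E$ holds and the solver takes one inner iteration, apply Lemma 6 with $\lambda=\Lambda/2$. Its growth term then cancels the quadratic $\Lambda\eta r^2/8$ added in the update. In all other cases apply Lemma 6 with $\lambda=0$, noting that no quadratic is added after a longer run. Thus (5) holds with $\tau Z$ replaced by

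$$\eta\langle\xi,x^*-x_1\rangle+\frac{\Lambda\eta r^2}8\,\mathbf 1_{E^c}.$$

This has conditional mean at most $a$, because $\Lambda\eta\le\bar\beta/4$ and $r\le2R$. So (6) holds, and Step 2 is unchanged.

Now call an outer iteration complete if it has a single inner iteration. A complete iteration raises $\beta$ by $\Lambda\eta_k/4$. Every other iteration has $\Phi_k\ge\gamma$ by Lemma 6(i). Steps 3 and 4 therefore apply as written. They give $\mathbb E\|\hat X-x^*\|^2\le\epsilon^2$ with $O(D)$ expected inner iterations, each costing at most $2m=O\big(M/D+\log(2+DR/\epsilon)\big)$ calls. ■
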